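# Linear System Identification under Nonlinear Policies: A Short Proof of the Non-asymptotic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits least squares identification of a linear system from one bounded trajectory, generated by an arbitrary causal policy with i.i.d. excitation. Li, Zhang, Das, Shamma and Li (2023) bounded the estimation error by verifying a martingale small-ball condition and invoking a general regression theorem. We give a short, self-contained proof that needs neither step. It tests the normal equations against a finite set of directions and treats each direction with two elementary scalar inequalities. The argument recovers their theorem in full, with explicit constants and a better dependence on the noise distributions.

## 1. Introduction

We study the estimation of $(A_*,B_*)$ in the system $x_{t+1}=A_*x_t+B_*u_t+w_t$ from a single trajectory with inputs

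$$u_t=\pi_t\big(x_t,\{x_j,u_j,w_j,\eta_j\}_{j<t}\big)+\eta_t. \tag{1}$$

Here $\eta_t$ is an excitation noise, and the policies $\pi_t$ are arbitrary provided that the trajectory stays bounded. Controllers that enforce constraints, such as robust model predictive control (RMPC), are the motivating examples.

Li et al. (2023, Theorem 3.1) proved that least squares has error $\tilde O(\sqrt{m+n}/(\sigma_\eta\sqrt T))$ in this setting. Here $n$ and $m$ are the state and input dimensions, $\sigma_\eta$ is the excitation level, and $T$ is the trajectory length. Two features of their result make it delicate: the required length is only logarithmic in the bound on the trajectory, and the error has no $\log T$ factor.

*Question: can the full theorem, with both features, be obtained directly from the normal equations?*

**Contributions.** We show that it can, using three observations.

1. Up to an absolute constant, the least squares error is at most the largest error among finitely many one-dimensional regressions. So we never invert the Gram matrix, and we need no self-normalized martingale bound.
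2. A shift chosen in advance cannot cancel fresh noise. After comparison with an independent copy of the noise, the shift drops out of the calculation, and the policy with it. This replaces the small-ball estimates.
3. In a fixed direction, the effects of $w_t$ and $\eta_t$ combine by the triangle inequality. This replaces the three-case analysis of Li et al.

The only result we quote without proof is the volume bound for nets of a sphere.

**Related works.** The relevant literature falls into three groups.

*Identification under nonlinear policies.* An earlier form of the theorem is Theorem 1 of Li et al. (2021). The proof of Li et al. (2023) establishes the block martingale small-ball (BMSB) condition and then applies the general theorem of Simchowitz et al. (2018). Musavi et al. (2026) take the same route for analytic nonlinear systems.

*Least squares with dependent data.* The closest argument to ours is that of Simchowitz et al. (2018), from whom we take the idea of combining a fine net with scalar martingale inequalities. They control two quantities uniformly over directions: the smallest singular value of the data matrix and a normalized noise term. The second requires a further union bound over the size of the normalizer. The streamlined treatments of Ziemann (2022) and Ziemann et al. (2023) keep this factorization and bound the noise term by the self-normalized inequality of Abbasi-Yadkori et al. (2011). Inequality (7) below replaces the factorization and both uniform estimates. What remains is a scalar regression, handled by a standard exponential martingale, much as in Rantzer (2018).

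*Excitation by fresh noise.* Splitting the regressors into a predictable part and a noise is a familiar device; see Jedra and Proutiere (2021) for time-varying linear feedback. Exponential lower-tail bounds that are uniform in a shift appear in Ziemann (2022, Lemma 2.1) for Gaussian vectors and in Ziemann et al. (2023, Proposition 3.1) for sub-Gaussian vectors. Lemma 3.3(a) is a bounded scalar version, which we prove by classical symmetrization.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. An $\epsilon$-net of the unit sphere in $\mathbb R^k$ is a set of unit vectors that comes within distance $\epsilon$ of every unit vector. There is one with at most $(1+2/\epsilon)^k$ elements (Vershynin, 2018, Corollary 4.2.13).

## 2. Problem formulation

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $z_t=(x_t^\top,u_t^\top)^\top$ and $\theta_*=(A_*,B_*)$. Write $\tilde u_t$ for the output of the measurable policy $\pi_t$ in (1), so that

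$$x_{t+1}=\theta_*z_t+w_t,\qquad u_t=\tilde u_t+\eta_t.$$

A least squares estimator is any

$$\hat\theta\in\arg\min_\theta\sum_{t=0}^{T-1}\|x_{t+1}-\theta z_t\|^2.$$

We work under the hypotheses of Li et al. (2023), making explicit the independence that their proof uses.

**Assumption 2.1 (Bounded trajectory).** Almost surely, $\|z_t\|\le b_z$ for all $t\ge0$.

**Assumption 2.2 (Noises).** The initial state $x_0$ and the sequences $\{w_t\}$ and $\{\eta_t\}$ are mutually independent. Each sequence is i.i.d. with mean zero, and for some $\sigma_w,\sigma_\eta>0$,

$$\|w_t\|\le w_{\max},\quad \operatorname{cov}(w_t)\succeq\sigma_w^2I_n,\qquad \|\eta_t\|\le\eta_{\max},\quad \operatorname{cov}(\eta_t)\succeq\sigma_\eta^2I_m.$$

By independence, $b_z^2\ge\mathbb E\|x_1\|^2\ge\mathbb E\|w_0\|^2$ and $b_z^2\ge\mathbb E\|u_0\|^2\ge\mathbb E\|\eta_0\|^2$. Hence

$$\sigma_w\le b_z,\qquad \sigma_\eta\le b_z. \tag{2}$$

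Let $X$, $U$ and $W$ be the matrices with rows $x_t^\top$, $u_t^\top$ and $w_t^\top$ for $0\le t<T$, and let $Z=(X,U)$. Assumption 2.1 gives $\|U\|\le\|Z\|\le b_z\sqrt T$. In terms of $\Delta=(\hat\theta-\theta_*)^\top$, the normal equations are

$$Z^\top Z\Delta=Z^\top W. \tag{3}$$

## 3. System identification error bound

Following Li et al., we describe the noises by the scale-free ratios $\bar w=w_{\max}/\sigma_w\ge1$ and $\bar\eta=\eta_{\max}/\sigma_\eta\ge1$. Put

$$K=\max(\bar w,\bar\eta),\qquad \kappa=\frac{b_z^2}{\sigma_w\sigma_\eta}\ge1.$$

**Theorem 3.1 (Estimation error bound).** *Let Assumptions 2.1 and 2.2 hold, let $0<\delta<1/3$, and set*

$$\ell=(m+n)\log(500\kappa)+\log(1/\delta).$$

*If $T\ge32K^2\ell$, then with probability at least $1-3\delta$, every least squares estimator satisfies*

$$\|\hat\theta-\theta_*\|\le136\,\frac{\bar w\,b_z}{\sigma_\eta}\sqrt{\frac{\ell}{T}}. \tag{4}$$

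This contains Theorem 3.1 of Li et al. (2023), which is stated in terms of

$$\mathrm{poly}_1=K\max\Big(\frac{\bar w}{\sigma_w},\frac{\bar\eta}{\sigma_\eta},\frac{\bar w\bar\eta}{\sigma_w\sigma_\eta}\Big),\qquad \mathrm{poly}_2=\bar wK^2\max(\bar w\sigma_\eta,\bar\eta\sigma_w,\bar w\bar\eta).$$

With $L=\log(b_z\,\mathrm{poly}_1/\delta)$, their theorem says that if $T\gtrsim(m+n)K^4L$, then with probability at least $1-3\delta$,

$$\|\hat\theta-\theta_*\|\lesssim\mathrm{poly}_2\,\frac{b_z}{\sigma_\eta}\sqrt{\frac{(m+n)L}{T}}. \tag{5}$$

To deduce this, note that $b_z\,\mathrm{poly}_1\ge\max(b_z/\sigma_w,b_z/\sigma_\eta)\ge\sqrt\kappa\ge1$ and $500<\delta^{-6}$. Therefore $\ell\le7(m+n)L$, and $T\ge224(m+n)K^2L$ already meets our length requirement. Since $\mathrm{poly}_2\ge\bar w\cdot\bar w\bar\eta K^2\ge\bar w$, inequality (4) implies (5).

The comparison also shows that, up to absolute constants, we save a factor $K^2$ in the required length and a factor of at least $\bar w\bar\eta K^2$ in the error.

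### 3.1 Proof of Theorem 3.1

Define

$$s=\frac{\sigma_w\sigma_\eta}{24b_z},\qquad r=\frac{w_{\max}}{s}\sqrt{\frac{\ell}{2T}}.$$

All the probabilistic information we need concerns the one-dimensional regression of $Wa$ on $Zv$, for fixed directions $a$ and $v$. It is stated in the next lemma and proved in Section 3.2.

**Lemma 3.2 (One pair of directions).** *In the setting of Theorem 3.1, fix unit vectors $a\in\mathbb R^n$ and $v\in\mathbb R^{n+m}$. With probability at least $1-3e^{-\ell}$,*

$$\|Zv\|\ge s\sqrt T\qquad\text{and}\qquad\langle Wa,Zv\rangle\le2r\|Zv\|^2. \tag{6}$$

Take a $\frac12$-net $\mathcal A$ of the unit sphere in $\mathbb R^n$ and an $\frac{s}{2b_z}$-net $\mathcal V$ of the unit sphere in $\mathbb R^{n+m}$, with

$$|\mathcal A|\,|\mathcal V|\le5^n(1+96\kappa)^{m+n}\le(500\kappa)^{m+n}=\delta e^{\ell}.$$

By a union bound, (6) holds for all $(a,v)\in\mathcal A\times\mathcal V$ with probability at least $1-3\delta$. The rest of the argument is deterministic on this event.

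Fix $a\in\mathcal A$ and write $\Delta a=\|\Delta a\|\,y$ with $\|y\|=1$. Choose $v\in\mathcal V$ nearest to $y$. Then

$$\|Z(y-v)\|\le b_z\sqrt T\cdot\frac{s}{2b_z}\le\tfrac12\|Zv\|,$$

so $\langle Zy,Zv\rangle\ge\frac12\|Zv\|^2$ by Cauchy–Schwarz. Testing the normal equations (3) against $a$ and $v$ gives

$$\tfrac12\|\Delta a\|\,\|Zv\|^2\le\langle Z\Delta a,Zv\rangle=\langle Wa,Zv\rangle\le2r\|Zv\|^2. \tag{7}$$

Since $Zv\ne0$, we get $\|\Delta a\|\le4r$ for every $a\in\mathcal A$. Every unit vector lies within $\frac12$ of $\mathcal A$, so $\|\Delta\|\le4r+\frac12\|\Delta\|$. Thus

$$\|\Delta\|\le8r=96\sqrt2\;\frac{\bar w\,b_z}{\sigma_\eta}\sqrt{\frac{\ell}{T}},$$

which proves (4). ∎

### 3.2 Proof of Lemma 3.2

We use two scalar inequalities, proved in Appendix A.

**Lemma 3.3 (Scalar inequalities).** *Let $\{\mathcal H_t\}$ be a filtration and let $R,\sigma,r,\ell>0$. For $0\le t<N$, let $c_t$ be $\mathcal H_t$-measurable. Let $\xi_t$ be $\mathcal H_{t+1}$-measurable and independent of $\mathcal H_t$, with $\mathbb E\xi_t=0$, $\mathbb E\xi_t^2\ge\sigma^2$ and $|\xi_t|\le R$. Then each of the following holds with probability at least $1-e^{-\ell}$:*

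$$\text{(a)}\quad\sum_{t<N}(c_t+\xi_t)^2\ge\frac{N\sigma^2}{4}-2R^2\ell,$$

$$\text{(b)}\quad\sum_{t<N}c_t\xi_t\le r\sum_{t<N}c_t^2+\frac{R^2\ell}{2r}.$$

**Preparations.** Let $\mathcal G_t$ be generated by $x_0$ and $\{w_j,\eta_j\}_{j<t}$, and let $\mathcal F_t$ be generated by $\mathcal G_t$ and $\eta_t$. Then $x_t$ and $\tilde u_t$ are $\mathcal G_t$-measurable, and $\eta_t$ is independent of $\mathcal G_t$. Likewise, $z_t$ is $\mathcal F_t$-measurable, and $w_t$ is independent of $\mathcal F_t$.

Split $v$ into $v_1\in\mathbb R^n$ and $v_2\in\mathbb R^m$, so that $Zv=Xv_1+Uv_2$, and put $q=\|Zv\|/\sqrt T$. Because $T\ge32K^2\ell$, the right side of (a) is at least $T\sigma^2/16$ whenever $N\ge T/2$ and $R\le K\sigma$.

The idea is that a small $q$ forces $v_2$ to be small, because of the excitation. It then forces $v_1$ to be small, because of the process noise. This is impossible for a unit vector $v$.

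**Step 1: the lower bound on $\|Zv\|$.** Apply (a) with $\mathcal H_t=\mathcal G_t$ and $N=T$ to

$$v^\top z_t=\underbrace{v_1^\top x_t+v_2^\top\tilde u_t}_{c_t}+\underbrace{v_2^\top\eta_t}_{\xi_t},$$

taking $\sigma=\sigma_\eta\|v_2\|$ and $R=\eta_{\max}\|v_2\|$. With probability at least $1-e^{-\ell}$,

$$\sigma_\eta\|v_2\|\le4q. \tag{8}$$

Apply (a) again, with $\mathcal H_t=\mathcal F_t$ and $N=T-1\ge T/2$, to

$$v_1^\top x_{t+1}=\underbrace{v_1^\top\theta_*z_t}_{c_t}+\underbrace{v_1^\top w_t}_{\xi_t},$$

taking $\sigma=\sigma_w\|v_1\|$ and $R=w_{\max}\|v_1\|$. With probability at least $1-e^{-\ell}$,

$$\sigma_w\|v_1\|\le\frac{4\|Xv_1\|}{\sqrt T}\le4q+4b_z\|v_2\|, \tag{9}$$

where the last step uses $Xv_1=Zv-Uv_2$. If $v_2=0$ or $v_1=0$, the corresponding inequality holds trivially. Combining (8), (9) and (2),

$$1\le\|v_1\|+\|v_2\|\le\Big(\frac4{\sigma_w}+\frac{16b_z}{\sigma_w\sigma_\eta}+\frac4{\sigma_\eta}\Big)q\le\frac{24b_z}{\sigma_w\sigma_\eta}\,q=\frac qs.$$

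This is the first inequality in (6).

**Step 2: the noise term.** Apply (b) with $\mathcal H_t=\mathcal F_t$, $N=T$, $c_t=v^\top z_t$, $\xi_t=a^\top w_t$ and $R=w_{\max}$. Our choice of $r$ gives $w_{\max}^2\ell/(2r)=rs^2T$. So with probability at least $1-e^{-\ell}$,

$$\langle Wa,Zv\rangle\le r\|Zv\|^2+rs^2T. \tag{10}$$

Inequalities (8), (9) and (10) hold together with probability at least $1-3e^{-\ell}$. In that case $s^2T\le\|Zv\|^2$ by Step 1, and (10) yields the second inequality in (6). ∎

## 4. Application to safe learning under constraints

Suppose that a controller of the form (1) keeps $x_t\in\mathbb X$ and $u_t\in\mathbb U$ almost surely, where $\mathbb X$ and $\mathbb U$ are bounded. RMPC with a tube enlarged to account for $\eta_t$ is designed to do this (Li et al., 2023, Section 4). Suppose also that $\theta_*$ lies in a known compact set $\Theta_0$, and let $\tilde\theta$ be a point of $\Theta_0$ nearest to $\hat\theta$ in spectral norm.

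**Corollary 4.1.** *Let $b_z=\sup_{x\in\mathbb X,\,u\in\mathbb U}\sqrt{\|x\|^2+\|u\|^2}$. If Assumption 2.2 holds and $T\ge32K^2\ell$, then with probability at least $1-3\delta$,*

$$\|\tilde\theta-\theta_*\|\le272\,\frac{\bar w\,b_z}{\sigma_\eta}\sqrt{\frac{\ell}{T}}.$$

*Proof.* The constraints give Assumption 2.1, so Theorem 3.1 applies. Moreover, $\|\tilde\theta-\theta_*\|\le\|\tilde\theta-\hat\theta\|+\|\hat\theta-\theta_*\|\le2\|\hat\theta-\theta_*\|$. ∎

## 5. Conclusion

The identification theorem of Li et al. (2023) follows from the normal equations, two scalar inequalities and a union bound over pairs of directions. The policy enters only through causality and the bound $b_z$. Since the deterministic step (7) does not involve the dynamics, it may also shorten other analyses that now pass through the BMSB condition, such as those of linearly parameterized nonlinear systems.

## Appendix A. Proof of Lemma 3.3

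Suppose that $Y_t$ is $\mathcal H_{t+1}$-measurable and $\mathbb E[e^{Y_t}\mid\mathcal H_t]\le1$. Successive conditioning gives $\mathbb E\exp(\sum_{t<N}Y_t)\le1$. By Markov's inequality, $\sum_{t<N}Y_t\le\ell$ with probability at least $1-e^{-\ell}$.

Parts (a) and (b) are rearrangements of this conclusion for, respectively,

$$Y_t=\frac{\sigma^2}{8R^2}-\frac{(c_t+\xi_t)^2}{2R^2}\qquad\text{and}\qquad Y_t=\frac{2r}{R^2}\big(c_t\xi_t-rc_t^2\big).$$

It remains to check that $\mathbb E[e^{Y_t}\mid\mathcal H_t]\le1$. Given $\mathcal H_t$, the value $c=c_t$ is fixed and $\xi=\xi_t$ keeps its distribution.

For (a), let $\xi'$ be an independent copy of $\xi$. Then $(c+\xi)^2+(c+\xi')^2\ge\frac12(\xi-\xi')^2$, whatever $c$ is. Using $|\xi-\xi'|\le2R$ and $e^{-h}\le1-h/2$ for $0\le h\le1$, we obtain

$$\Big(\mathbb E\,e^{-(c+\xi)^2/(2R^2)}\Big)^2\le\mathbb E\,e^{-(\xi-\xi')^2/(4R^2)}\le1-\frac{\mathbb E(\xi-\xi')^2}{8R^2}\le1-\frac{\sigma^2}{4R^2}\le e^{-\sigma^2/(4R^2)}.$$

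Taking square roots gives the required bound.

For (b), convexity gives $e^{\lambda\xi}\le\cosh(\lambda R)+(\xi/R)\sinh(\lambda R)$ for every real $\lambda$. Hence $\mathbb Ee^{\lambda\xi}\le\cosh(\lambda R)\le e^{\lambda^2R^2/2}$, which is Hoeffding's lemma. The choice $\lambda=2rc/R^2$ gives the required bound. ∎
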